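# Memory Scaling of Sequence Models on Long-Range Ising Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent neural networks (RNNs) have been likened to spin chains with short-range interactions, and are therefore expected to model long-range ones poorly. We determine the size of this handicap. The source is an Ising chain of $N$ spins with couplings of either sign, bounded by $\beta d^{-\alpha}$ at distance $d$, where $\alpha>1$. The model is any deterministic recurrence with $M$ bits of state and unrestricted time-dependent update and readout. In the worst case over the couplings, the memory necessary and sufficient for constant total relative entropy is $N^{1/(2\alpha-1)+o(1)}$ if $\alpha\ge 3/2$. It is $N^{2-\alpha+o(1)}$ if $\alpha<3/2$ and $\beta$ exceeds a constant. In both regimes we find the tradeoff between memory and loss up to factors $M^{o(1)}$, and attain it by a linear recurrence with a nonlinear readout. The chains that force these memory sizes carry at most $N^{o(1)}$ mutual information across any cut. For $\alpha<2$ and large $\beta$ we also find the worst-case loss exponent of finite context windows, which is strictly worse.

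## 1 Introduction

A generative sequence model describes its data one symbol at a time:

$$q(s_1,\dots,s_N)=\prod_{t=1}^N q(s_t\mid s_1,\dots,s_{t-1}).$$

Architectures differ in what they retain of the history. An RNN keeps a state of fixed size. A Transformer with truncated context keeps the latest symbols verbatim.

Shen [1] compared the two through the decay of mutual information, and proved that the decay is exponential for stable linear RNNs with Gaussian output. The explanation offered there comes from statistical mechanics: RNNs resemble chains with short-range interactions, whereas Transformers resemble the long-range Ising chain. An appendix of [1] converts the Ising distribution to conditional form for nearest-neighbor couplings, and sets the long-range case aside as intractable.

The analogy does not say how much an RNN loses on a long-range chain, or how much state repairs the loss. We answer both questions, in the worst case over couplings bounded by $\beta d^{-\alpha}$. Constant total error on $N$ symbols costs

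$$N^{\max\{2-\alpha,\ 1/(2\alpha-1)\}+o(1)}$$

bits, where the temperature is assumed low if $\alpha<3/2$. The lower bound covers every deterministic finite-precision recurrent architecture, with no stability assumption. It cannot be detected by comparing the state size with the mutual information. The upper bound shows that recurrence nevertheless uses memory polynomially better than a context window does, when $\alpha<2$ and the temperature is low.

## 2 Related Work

**Expressive Power of RNNs.** Exponential forgetting under stability hypotheses is studied in Refs. [2, 3]. Song [4] considers the linear forecasting kernel $cj^{-\alpha}$, and obtains error $e^{-\Theta(\sqrt r)}$ with $r$ linear modes and $\Theta(L^{1-2\alpha})$ with context length $L$. That lower bound concerns linear-state predictors. Feng and Meng [5] use the same machine model as we do. They show that nondegenerate positive two-state hidden Markov sources need $\Theta(\log(N/\varepsilon))$ bits for total relative entropy $\varepsilon$.

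**Mutual Information Diagnosis.** The L²M condition [6] says that the state must grow at least as fast as the mutual information between past and future. The same quantity bounds the loss of a finite window [7]. It is known that exact prediction can require more stored information than this [8]. For Gibbs distributions, the mutual information across a cut is bounded in Refs. [9, 10], and Markov approximations in the uniqueness regime are studied in Ref. [11].

**Techniques.** Our upper bound adapts greedy feature induction [12], with the recursion familiar from greedy approximation [13]. Our lower bound uses a strong data processing inequality, in the spirit of Ref. [14]. It also uses the Gaussian decomposition of Refs. [15, 16] and a renormalization in the style of Ref. [17]. Lemma 7 is a routine application of correlation rounding [18, 19].

We know of no earlier matching bounds on the deterministic recurrent memory needed for this class of chains.

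## 3 Mutual Information and Excess Loss

Fix $\alpha>1$ and $\beta>0$. Let $\mathcal P_N$ be the set of distributions on $\{\pm1\}^N$ of the form

$$p(s)\propto e^{\mathcal H(s)},\qquad \mathcal H(s)=\sum_{i<j}J(j-i)s_is_j,\qquad |J(d)|\le\beta d^{-\alpha}.$$

This is the translation-invariant chain of [1], with the sign and the inverse temperature absorbed into $J$.

An *$M$-bit RNN* has a fixed initial state $h_0$, updates $h_t=F_t(h_{t-1},s_t)\in\{0,1\}^M$, and readouts $q_t(s_t\mid h_{t-1})$. The maps $F_t$ and $q_t$ are arbitrary. A *window-$M$ model* is the special case in which $h_t$ consists of the last $M$ symbols.

The excess cross-entropy on the whole sequence is the relative entropy $D(p\Vert q)$, measured in nats. Define

$$\mathcal D_{\rm rec}(N,M)=\sup_{p\in\mathcal P_N}\ \inf_{q\text{ an }M\text{-bit RNN}}D(p\Vert q),$$

and define $\mathcal D_{\rm win}$ likewise for window models.

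For a cut at time $t$, write $x=s_{\le t}$ and $y=s_{>t}$. The model sees $x$ only through $h_t$, so

$$D(p\Vert q)\ge I(x;y\mid h_t)=I(x;y)-I(h_t;y).\tag{1}$$

The usual diagnosis continues with $I(h_t;y)\le M\ln2$. We will replace this step by a much stronger one.

Constants $c,C>0$ depend only on $\alpha$ and $\beta$. We write $|\cdot|$ for Euclidean norm or cardinality, $\|\cdot\|$ for operator norm, and $\|\cdot\|_F$ for Frobenius norm.

## 4 Recurrent Neural Networks

### 4.1 Memory and Loss

Put

$$\Phi(N,M)=\frac{N\ell_*^{\,3-2\alpha}}{M^2},\qquad \ell_*=\begin{cases}M,&\alpha\ge3/2,\\ \min\{N,\ M^{3/(4-2\alpha)}\},&\alpha<3/2.\end{cases}$$

The length $\ell_*$ is the range of the interactions that cost the most. For $1<\alpha<2$, let $\beta_0(\alpha)$ be the constant of Lemma 6.

**Theorem 1.** *There is a constant $C_0$ such that the following hold for $M\ge C_0$ and $N\ge C_0M$.*

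*(a) $\mathcal D_{\rm rec}(N,M)\le\Phi(N,M)(\ln M)^{C_0}$. The bound is achieved by a linear recurrence $h_t=A_th_{t-1}+b_ts_t$, with diagonal zero-one matrices $A_t$ and a nonlinear readout.*

*(b) $\mathcal D_{\rm rec}(N,M)\ge NM^{1-2\alpha}/C_0$. For $\alpha\ge3/2$ this equals $\Phi(N,M)/C_0$.*

*(c) If $\alpha<3/2$ and $\beta\ge\beta_0(\alpha)$, then $\mathcal D_{\rm rec}(N,M)\ge\Phi(N,M)M^{-o(1)}$ as $M\to\infty$, uniformly in $N$.*

**Corollary 2.** *Fix $\varepsilon>0$, and assume $\beta\ge\beta_0(\alpha)$ if $\alpha<3/2$. The least $M$ with $\mathcal D_{\rm rec}(N,M)\le\varepsilon$ is*

$$N^{\max\{2-\alpha,\ 1/(2\alpha-1)\}+o(1)}.$$

*The lower bound holds already for chains with $I(s_{\le t};s_{>t})\le N^{o(1)}$ at every cut.*

We sketch the arguments here. Full proofs are in Appendices A and B.

### 4.2 Linear Recurrences

With the optimal readout, the loss of an RNN is at most the difference between the mean of $\mathcal H$ under the source and under the model. We split $\mathcal H$ by distance scale and store the leading singular directions of each piece. Those directions then contribute nothing to the difference.

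If a large difference remains, some individual spin has the wrong correlation with the field it receives from the future. Storing that spin and a running sum lowers the loss by an amount quadratic in the discrepancy. About $M$ rounds leave a loss of roughly $\ell^{3-2\alpha}/M^2$ per symbol at scale $\ell$. The sign of $3-2\alpha$ decides whether short or long scales dominate.

### 4.3 Hard Chains

Weak couplings matter most when spins move together. We use short-range ferromagnetic couplings to create domains of about $b$ spins. We then add couplings of range about $\ell=nb$, whose signs have a flat Fourier spectrum. Their effective strength is $\rho\approx\ell^{2-\alpha}n^{-3/2}$.

A typical cut carries about $\rho^2n$ nats through these couplings, spread over $n$ directions. We prove that $M$ bits of state capture only $O(\rho^2M)$ of it. A state much smaller than $n$ therefore misses almost all of this information, even when it is far larger than $\rho^2n$.

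## 5 Self-Attention Networks

A Transformer whose context is truncated to $M$ symbols, as in [1], is a window-$M$ model. The lower bounds below apply to it at any width and depth. The proofs are in Appendix C.

**Theorem 3.** *Let $1<\alpha<2$ and $\beta\ge\beta_0(\alpha)$. Uniformly in $N\ge M^2$,*

$$\mathcal D_{\rm win}(N,M)=NM^{-(2\alpha-1)/3+o(1)}.$$

Some assumption on the temperature is needed, both here and in Theorem 1(c).

**Proposition 4.** *If $\beta\le1/(8\zeta(\alpha))$, $M\ge C_0$ and $N\ge C_0M$, then $\mathcal D_{\rm rec}$ and $\mathcal D_{\rm win}$ are both $\Theta(NM^{1-2\alpha})$.*

For $N\ge M^3$, the worst-case loss per symbol is thus $M^{-\kappa+o(1)}$, with $\kappa$ as follows.

| Regime | $M$-bit RNN | Window of $M$ symbols |
|---|---|---|
| small $\beta$, $\alpha>1$ | $2\alpha-1$ | $2\alpha-1$ |
| large $\beta$, $3/2\le\alpha<2$ | $2\alpha-1$ | $(2\alpha-1)/3$ |
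| large $\beta$, $1<\alpha<3/2$ | $(2\alpha-1)/(4-2\alpha)$ | $(2\alpha-1)/3$ |

## 6 Discussion

The results confirm one part of the picture in [1]. Power-law interactions can force polynomial memory on any RNN, and no choice of gates or depth avoids this. They also show that mutual information alone does not measure the cost. At $\alpha=1.1$ and low temperature, there are chains that need $N^{0.9-o(1)}$ bits although at most $N^{o(1)}$ nats cross any cut.

Recurrence itself is not the obstacle. For $3/2\le\alpha<2$ and large $\beta$, a window needs $M^{3-o(1)}$ symbols to match the worst-case guarantee of an $M$-bit linear recurrence on long chains. This is consistent with the exponential decay theorem of [1], because our recurrence depends on time and its readout is nonlinear.

The scope has several limits. We count state bits, not parameters or running time. The hard couplings have both signs and depend on $N$ and $M$, so we claim no lower bound for the pure ferromagnet $J(d)=\beta d^{-\alpha}$. Generators whose likelihood sums over unobserved random states are not covered. The exponents at intermediate temperature for $\alpha<3/2$ remain open.

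## 7 Conclusion

We determined, up to subpolynomial factors, the worst-case tradeoff between recurrent memory and loss on power-law Ising chains. The result holds at every temperature for $\alpha\ge3/2$ and at low temperature for $1<\alpha<3/2$. Its form changes at $\alpha=3/2$, and the required memory can exceed the mutual information by a polynomial factor.

## Appendix A. Upper Bound for Linear Recurrences

We prove Theorem 1(a) in four steps:

1. Bound the loss by an energy difference.
2. Split the energy into blocks and store their low-rank parts.
3. Add registers greedily.
4. Sum over scales.

**Loss as an Energy Difference.** For a recurrence $h$, let $q_h(s)=\prod_tp(s_t\mid h_{t-1})$. Induction on $t$ gives the *matching property*: the pair $(h_{t-1},s_t)$ has the same law under $p$ and $q_h$.

Since $\ln q_h$ is a sum of functions of these pairs, $\mathbb E_p\ln q_h=\mathbb E_{q_h}\ln q_h\ge\mathbb E_{q_h}\ln p$. Hence

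$$D(p\Vert q_h)\le(\mathbb E_p-\mathbb E_{q_h})\mathcal H.\tag{2}$$

If $h'$ consists of $h$ and some extra registers, the matching property for $h'$ gives

$$D(p\Vert q_h)-D(p\Vert q_{h'})=D(q_{h'}\Vert q_h)=\sum_tI(s_t;h'_{t-1}\mid h_{t-1}).\tag{3}$$

We call this number the *gain* of the extra registers.

**Blocks.** Fix an integer $2\le r\le N$. Put $L_0=r^{(2\alpha-1)/(\alpha-1)}$ and $\delta=L_0^{-\alpha-1}$. For each power of two $\ell\le\min(N,L_0)$, cut $[1,N]$ into consecutive intervals $B$ of length $\ell$, called blocks of scale $\ell$.

Let $x_B$ be the spins of $B$ and $y_B$ the next $2\ell$ spins, everything being truncated at $N$. Together these sites form the *span* of $B$. Each site lies in at most three spans per scale, hence in $O(\ln r)$ spans in all.

Let $x_B^TK_By_B$ collect the terms of $\mathcal H$ with $i\in B$ and $\ell\le j-i<2\ell$. Then $\|K_B\|_F\le\beta\ell^{1-\alpha}$. The terms in no block have total magnitude at most $CNL_0^{1-\alpha}=CNr^{1-2\alpha}$.

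We now define an initial recurrence and remainder matrices $W_B$.

- If $\ell\le r$, store $x_B$ until its span ends, and put $W_B=0$.
- If $\ell>r$, take the truncated singular value decomposition $\sum_{k\le r}u_kv_k^T$ of $K_B$, with $u_k$ orthonormal. Its error in operator norm is at most $\|K_B\|_F/\sqrt r$. Round the entries of each $u_k$ to multiples of $\delta$, which adds at most $\delta\sqrt{\ell r}\,\|K_B\|_F\le\|K_B\|_F/\sqrt r$. Accumulate the sums $u_k\cdot x_B$ and keep them until the span ends. Let $W_B$ be $K_B-\sum_ku_kv_k^T$, with entries rounded to multiples of $\delta$.

The last rounding changes $\mathcal H$ by at most $CNL_0\delta\le CNr^{1-2\alpha}$. Moreover,

$$|x_B^TW_By_B|\le\gamma_B:=\sqrt2\,\ell\,\|W_B\|\le C\ell^{2-\alpha}/\sqrt r.$$

For $s_j$ in $y_B$, the product of $s_j$ with a stored quantity is a function of $(h_{j-1},s_j)$. Such terms cancel in (2). So every extension $h$ of the initial recurrence satisfies

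$$D(p\Vert q_h)\le CNr^{1-2\alpha}+\sum_B\Delta_B,\qquad\Delta_B=(\mathbb E_p-\mathbb E_{q_h})[x_B^TW_By_B]\le2\gamma_B.\tag{4}$$

**Greedy Registers.** Fix such an $h$ and a block $B$. For $i\in B$ put $\phi_i=(W_By_B)_i$. Consider two extra registers, used only during the span, that hold $s_i$ and the running sum for $\phi_i$. Let $q^i$ be the resulting model and $g_i=D(q^i\Vert q_h)$ its gain. By the matching property, $(s_i,\phi_i)$ has the same law under $q^i$ and $p$.

For any distributions $q,q'$ and any function $f$,

$$|\mathbb E_{q'}f-\mathbb E_qf|^2\le2(\mathbb E_{q'}f^2+\mathbb E_qf^2)\,D(q'\Vert q).$$

This follows by factoring $q'-q=(\sqrt{q'}+\sqrt q)(\sqrt{q'}-\sqrt q)$, applying Cauchy–Schwarz, and using $\sum(\sqrt{q'}-\sqrt q)^2\le D(q'\Vert q)$.

Take $f=s_i\phi_i$ and put $g_B=\max_{i\in B}g_i$. Since $\sum_i\phi_i^2\le\gamma_B^2/\ell$ for every configuration,

$$\Delta_B\le\sum_{i\in B}\sqrt{2g_B(\mathbb E_p\phi_i^2+\mathbb E_{q_h}\phi_i^2)}\le2\gamma_B\sqrt{g_B}.\tag{5}$$

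One *round* adds the best pair of registers for every block simultaneously. At each time, the summand in (3) is at least the largest summand for a single block. At most $C\ln r$ blocks are active, so the round gains at least $\sum_Bg_B/(C\ln r)$.

**Summing over Scales.** Put $L=r^{3/(4-2\alpha)}$ if $\alpha<3/2$, and $L=L_0$ otherwise. There are at most $2N/\ell$ blocks of scale $\ell$.

Scales above $L$ occur only if $\alpha<3/2$ and $N>L$. Using $\Delta_B\le2\gamma_B$, they contribute at most $CNL^{1-\alpha}/\sqrt r=C\Phi(N,r)$ to (4). Also $Nr^{1-2\alpha}\le\Phi(N,r)$. For the remaining scales,

$$\mathcal A:=\sum_{B:\ r<\ell\le L}\gamma_B^2\le\frac{CN}{r}\sum_{r<\ell\le\min(N,L)}\ell^{3-2\alpha}\le Cr\,\Phi(N,r)\ln r,$$

where $\ell$ runs over powers of two. By (4), (5) and Cauchy–Schwarz,

$$D(p\Vert q_h)\le C_1\Phi(N,r)+2\Big(\mathcal A\sum_Bg_B\Big)^{1/2}.$$

Let $e_k$ be the loss after $k$ rounds, minus $C_1\Phi(N,r)$. While $e_k>0$, we have $e_{k+1}\le e_k-e_k^2/\mathcal A'$, with $\mathcal A'=Cr\Phi(N,r)\ln^2r$. Thus $1/e_k$ grows by at least $1/\mathcal A'$ per round as long as it stays positive, and $e_r\le C\Phi(N,r)\ln^2r$.

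After $r$ rounds, $O(r\ln r)$ registers are active at any time, each with $O(\ln r)$ bits. Every register is kept or reset and then receives a multiple of $s_t$, so the recurrence has the stated form. Taking $r=\lfloor cM/\ln^2M\rfloor$ proves Theorem 1(a). ∎

## Appendix B. Lower Bound for All Recurrences

The proof has five steps:

1. Show that covariance bounds survive weak couplings.
2. Construct a ferromagnet with domains of prescribed size.
3. Couple the domains with a flat sign pattern.
4. Compare the information crossing a cut with the information a state can retain.
5. Choose the parameters.

**Standard Facts.** Brackets denote expectations in a finite zero-field ferromagnet with free boundary conditions. A subscript indicates restriction to a subset of the sites.

- **(F1)** [20] The ferromagnet can be sampled by drawing a random graph on the coupled pairs and giving each cluster an independent uniform sign. Thus $\langle s_is_j\rangle$ is the probability that $i$ and $j$ are connected. This probability increases with the volume. Increasing events are positively correlated. The graph dominates independent percolation with edge probabilities $\tanh J_{ij}\ge1-e^{-J_{ij}}$.
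- **(F2)** [21, 22] If $i\in S$ and $j\notin S$, then $\langle s_is_j\rangle\le\sum_{u\in S,\,v\notin S}\langle s_is_u\rangle_SJ_{uv}\langle s_vs_j\rangle$.
- **(F3)** [23] In arbitrary external fields, $0\le\operatorname{Cov}(s_i,s_j)\le\langle s_is_j\rangle$. The first inequality is the FKG inequality.
- **(F4)** [24] If a density $f$ satisfies $-\nabla^2\ln f\succeq\frac12\mathrm{Id}$, then $\operatorname{Var}_fF\le2\mathbb E_f|\nabla F|^2$ and $D(f'\Vert f)\le\mathbb E_{f'}|\nabla\ln(f'/f)|^2$.

If $z=v+g$, with $v$ bounded and $g$ an independent standard Gaussian vector, differentiation shows that the density $f$ of $z$ satisfies

$$\nabla\ln f=\mathbb E[v\mid z]-z,\qquad-\nabla^2\ln f=\mathrm{Id}-\operatorname{Cov}(v\mid z).\tag{6}$$

### B.1 Stable Distributions

Call a distribution $\nu$ on spin vectors *$\chi$-stable* if every tilt $\nu_\theta\propto e^{\theta\cdot s}\nu$ has covariance at most $\chi\,\mathrm{Id}$. Stability passes to tilts and marginals. It also survives conditioning on spins, which is a limit of tilts.

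**Lemma 5.** *Let $\nu$ be $\chi$-stable.*

*(a) $|\mathbb E_{\nu'}s-\mathbb E_\nu s|^2\le2\chi D(\nu'\Vert\nu)$ for every $\nu'$, and $D(\nu_\theta\Vert\nu)\le\chi|\theta|^2/2$.*

*(b) If $K$ is symmetric and $\|K\|\le1/(4\chi)$, the distribution proportional to $e^{s^TKs/2}\nu$ is $2\chi$-stable.*

*Proof.* (a) The function $\ln\mathbb E_\nu e^{\theta\cdot s}$ has Hessian at most $\chi\,\mathrm{Id}$, which gives the second bound. With the Gibbs variational principle, it also gives $\theta\cdot\Delta\le D(\nu'\Vert\nu)+\chi|\theta|^2/2$, where $\Delta$ is the difference of the means. Take $\theta=\Delta/\chi$.

(b) Since $|s|^2$ is constant, we may replace $K$ by $A^2=K+\mathrm{Id}/(4\chi)$, with $A$ symmetric and $\|A\|^2\le1/(2\chi)$. Draw $s$ from any tilt of the new distribution and let $z=As+g$. Given $z$, the law of $s$ is a tilt of $\nu$. By (6), (F4) applies to $z$.

The Jacobian of $\mathbb E[s\mid z]$ is $\operatorname{Cov}(s\mid z)A$, whose squared norm is at most $\chi/2$. Hence $\mathbb E[s\mid z]$ has covariance at most $\chi\,\mathrm{Id}$. The law of total covariance finishes the proof. ∎

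### B.2 A Ferromagnet with Prescribed Domains

Let $U_i$ be the cluster of site $i$ in (F1). Call a cluster *small* if its diameter is less than $b$.

**Lemma 6.** *For $1<\alpha<2$ there is $\beta_0(\alpha)$ with the following property. If $\beta\ge\beta_0$ and $b$ is a large integer, there are couplings $0\le J_0(d)\le\beta d^{-\alpha}$ of range $R=b^{o(1)}$, and a number $\eta=b^{-o(1)}$, such that for every $N$:*

*(i) the chain $\mu$ with couplings $J_0$ is $b$-stable;*

*(ii) $\mathbb E\big[\,|U_i||U_j|;\ U_i,U_j\text{ small}\,\big]\ge\eta b^2$ whenever $b<i,j\le N-b$.*

For $b=1$, and any $\alpha$ and $\beta$, independent spins satisfy (i) and (ii) with $R=0$ and $\eta=1$.

*Proof.* Write $\chi=\max_i\sum_j\langle s_is_j\rangle=\max_i\mathbb E|U_i|$. We first make $\chi$ exceed $b$ using a short range, and then weaken the couplings.

Consider independent percolation with edge probabilities $1-\exp(-\beta|i-j|^{-\alpha})$, where $\beta\ge1$. Put $L_k=(k!)^2$ and $\delta_k=\prod_{j=2}^k(1-j^{-2})>1/2$. Call an interval of length $L_k$ *solid* if its internal edges form a component with at least $\delta_kL_k$ sites. Let $f_k$ be the probability that it is not solid.

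The interval consists of $k^2$ subintervals of length $L_{k-1}$. It is solid if at most one of them is not, and the large components of the solid ones are pairwise joined. Therefore

$$f_k\le k^4\big(f_{k-1}^2+e^{-L_k^{2-\alpha}/(4k^4)}\big).$$

Choose $k_0\ge3$ so that $2k^4e^{2-k}\le1$ and $L_k^{2-\alpha}/(4k^4)\ge2^k+2k$ for all $k\ge k_0$. Choose $\beta_0\ge1$ so that $f_{k_0}\le e^{-2^{k_0}-k_0}$. Induction gives $f_k\le e^{-2^k-k}$ for all $k\ge k_0$.

Take $k=\lceil\log_2\ln b\rceil$ and $R=2L_k=b^{o(1)}$. The large components of two adjacent solid intervals fail to be joined with probability at most $e^{-L_k^{2-\alpha}/16}\le e^{-2^k-k}$. So with probability at least $1/2$, $b$ consecutive intervals contain a component covering half their sites and using only edges of length at most $R$. By (F1), the chain of length $bL_k$ with couplings $\beta d^{-\alpha}1_{d\le R}$ has $\chi\ge bL_k/8>b$.

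Now let $J_0(d)=\theta\beta d^{-\alpha}1_{d\le R}$, with $\theta\in[0,1]$. Put

$$\pi_0=\frac1{4\beta R},\qquad\xi=\Big\lfloor\frac{\pi_0^2b}{24R}\Big\rfloor,\qquad\Lambda=[-\xi,\xi],\qquad\varphi(\theta)=\sum_{u\in\Lambda,\,v\notin\Lambda}\langle s_0s_u\rangle_\Lambda J_0(|u-v|).$$

By (F2) and monotonicity in the volume, every finite chain has $\chi\le|\Lambda|+\varphi\chi$. Thus $\varphi\le1/2$ implies $\chi\le6\xi\le b$, and it follows that $\varphi(1)>1/2$. Since $\varphi(0)=0$, we can fix $\theta$ with $\varphi(\theta)=1/2$. Then (F3) gives (i).

The couplings appearing in $\varphi$ sum to at most $2\beta R$. Hence $\langle s_0s_u\rangle_\Lambda\ge\pi_0$ for some $|u|>\xi-R$. Edges have length at most $R$, so $|U_i|\ge\xi/R$ with probability at least $\pi_0$. By positive correlation, this holds for both $i$ and $j$ with probability at least $\pi_0^2$.

A cluster that is not small has at least $b/R$ sites. For a given site, Markov's inequality bounds the probability of this by $6\xi R/b\le\pi_0^2/4$. This proves (ii) with $\eta=\frac12\big(\pi_0\xi/(Rb)\big)^2$. ∎

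### B.3 Coupling the Domains

Let $\mu$ satisfy (i) and (ii), with $R\le b$. Let $n\ge8$ be a power of two, put $\ell=nb$, and suppose $N\ge4\ell$.

For $0\le k<n$ with binary digits $k_j$, define

$$\epsilon_k=(-1)^{u_*+\sum_ju_jk_j+\sum_jk_jk_{j+1}}.$$

These are Golay–Rudin–Shapiro sequences. For every choice of the bits $u$, they satisfy $|\sum_k\epsilon_kz^k|\le\sqrt{2n}$ on $|z|=1$ [25]. For uniformly random $u$, the signs are centered and pairwise uncorrelated.

Let $K$ be the symmetric matrix with

$$K_{ij}=a\epsilon_k\quad\text{if }\ell+kb<|i-j|\le\ell+(k+1)b,$$

and with all other entries zero. Bounding its Toeplitz symbol gives $\|K\|\le2ab\sqrt{2n}$, so

$$b\|K\|\le\rho:=3ab^2\sqrt n.$$

We require $0<a\le\beta(2\ell)^{-\alpha}$ and $\rho\le1/8$. The hard chain is

$$p\propto e^Q\mu,\qquad Q=\tfrac12s^TKs.$$

The supports of $J_0$ and $K$ are disjoint, so $p\in\mathcal P_N$. It has mean zero and range $2\ell$, and it is $2b$-stable by Lemma 5.

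**Energy of the Added Couplings.** We claim that some choice of $u$ gives

$$\mathbb E_pQ\ge c\eta\rho^2nN/\ell.\tag{7}$$

Since $D(p\Vert\mu)\ge0$, we have $\mathbb E_pQ\ge\ln\mathbb E_\mu e^Q$. By Jensen's inequality, this is at least the average over cluster configurations of $\ln\mathbb E_\sigma e^Q$, where $\sigma$ denotes the cluster signs.

Fix the clusters. Put $k_{UV}=1_U^TK1_V$ and $Q_0=\frac12\sum_Uk_{UU}$. Note that $k_{UU}=0$ for small $U$. For a set $S$ of small clusters and $U\in S$, put

$$\phi_U=\sum_{V\notin S}k_{UV}\sigma_V,\qquad v_U=\sum_{V\notin S,\ V\text{ small}}k_{UV}^2\le b\,|K1_U|^2\le\rho^2.$$

Apply the Gibbs variational principle to the following trial distribution. The signs outside $S$ are uniform. Given them, the signs in $S$ are independent with means $m_U=\frac18\sqrt{v_U}\operatorname{sgn}\phi_U$.

The relative entropy cost is at most $\mathbb E\sum m_U^2$. The interaction within $S$ contributes at least $-\frac\rho2\mathbb E\sum m_U^2$. Khintchine's inequality gives $\mathbb E|\phi_U|\ge\frac12\sqrt{v_U}$. Consequently

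$$\ln\mathbb E_\sigma e^Q\ge Q_0+\sum_{U\in S}\mathbb E[m_U\phi_U-2m_U^2]\ge Q_0+\frac1{32}\sum_{U\in S}v_U.$$

Averaging over a uniformly random $S$ gives the lower bound $Q_0+\frac1{64}\sum k_{UV}^2$, summed over unordered pairs of distinct small clusters.

Now average over $u$. The mean of $Q_0$ is zero. There are at least $N\ell/8$ pairs $(i,j)$ with $b<i\le N-2\ell$ and $\ell+2b<j-i\le2\ell-2b$. If $U=U_i$ and $V=U_j$ are small, all distances between them lie in $(\ell,2\ell]$ and involve at most three of the signs $\epsilon_k$. Thus $\mathbb E_uk_{UV}^2\ge a^2|U|^2|V|^2/3$.

Each pair $\{U,V\}$ arises from at most $|U||V|$ pairs $(i,j)$. By (ii), the average of $\mathbb E_pQ$ over $u$ is at least $c\eta a^2b^2N\ell$. Since $a^2b^2\ell=\rho^2n/(9\ell)$, this proves (7). Fix such a $u$.

### B.4 Information at a Cut

At the cut $t$, write $x=s_{\le t}$ and $y=s_{>t}$. Let $w$ be the last $\min(R,t)$ spins of $x$, and put $I_t=I(x;y\mid w)$. Let $y^TGx$ be the part of $Q$ that crosses the cut. Then $\|G\|\le\rho/b$ and $\|G\|_F\le2a\ell$.

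**Information Crossing the Cut.** Define $T_{ij}=K_{ij}/(j-i)$ for $i\le t<j$. A pair $(i,j)$ crosses exactly $j-i$ cuts, so the sum of $\mathbb E[x^TTy]$ over all cuts is $\mathbb E_pQ$. We have

$$\|T\|_F\le2a,\qquad\|T\|\le\frac{4\rho}{b\ell}.$$

For the second bound, write $1/(j-i)=\int_0^\infty e^{-\lambda(t-i)}e^{-\lambda(j-t)}\,d\lambda$. Split the rows according to whether $t-i\ge\ell/2$. In the other rows, nonzero entries have $j-t>\ell/2$. Each of the two submatrices therefore has norm at most $\|K\|\int_0^\infty e^{-\lambda\ell/2}\,d\lambda$.

Let $\bar x,\bar y$ be the conditional means given $w$. Stability and Lemma 5(a) give

$$\mathbb E(|\bar x|^2+|\bar y|^2)\le4bR,\qquad\mathbb E|T^T(x-\bar x)|^2\le8a^2b,\qquad\mathbb E\big|\mathbb E[y\mid x]-\bar y\big|^2\le4bI_t.$$

By Cauchy–Schwarz,

$$\mathbb E[x^TTy]=\mathbb E[\bar x^TT\bar y]+\mathbb E\big[(x-\bar x)^TT(\mathbb E[y\mid x]-\bar y)\big]\le\frac{8\rho R+2\rho\sqrt{nI_t}}{\ell}.$$

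Sum over $t$ and compare with (7). For a sufficiently large constant $C_2$,

$$\eta\rho n\ge C_2R\quad\Longrightarrow\quad\sum_tI_t\ge c\eta^2\rho^2nN.\tag{8}$$

For an upper bound, note that the law of $y$ given $x$ is the tilt by $Gx$ of a $2b$-stable law depending only on $w$. Lemma 5(a) gives $I_t\le b\,\mathbb E|Gx|^2\le2b^2\|G\|_F^2\le\rho^2n$. Hence

$$I(x;y)\le R+\rho^2n.\tag{9}$$

**Information Retained by the State.** We claim that every $M$-bit function $h$ of $x$ satisfies

$$I(h;y\mid w)\le32\rho^2M.\tag{10}$$

Condition on $w$ throughout. Under $\mu$, this makes $x$ and $y$ independent. Put $\lambda=1/(8b)$ and

$$v=\sqrt\lambda\,y+Gx/\sqrt\lambda,\qquad z=v+g.$$

In the joint density of $(x,y,z)$ under $p$, the cross term of $-|z-v|^2/2$ cancels $y^TGx$. So $x$ and $y$ are independent given $z$, and $I(h;y)\le I(h;z)$.

Since $|y|^2$ is constant, the law of $(x,y)$ given $z$ is a tilt of $\mu(\cdot\mid w)$ times a factor $e^{s^TK's/2}$, where

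$$\|K'\|\le\|K\|+\|G\|^2/\lambda\le(\rho+8\rho^2)/b\le1/(4b).$$

It is therefore $2b$-stable. Using the conditional independence,

$$\|\operatorname{Cov}(v\mid z)\|\le2b\big(\lambda+\|G\|^2/\lambda\big)\le\tfrac14+16\rho^2\le\tfrac12.$$

By (6), (F4) applies to the law of $z$. Take for $f'$ the law of $z$ given $h$, and note that $\mathbb E[y\mid z,h]=\mathbb E[y\mid z]$. With Lemma 5(a),

$$I(h;z)\le\frac{\|G\|^2}{\lambda}\,\mathbb E\big|\mathbb E[x\mid z,h]-\mathbb E[x\mid z]\big|^2\le\frac{8\rho^2}{b}\cdot4b\,I(x;h\mid z)\le32\rho^2M.$$

This proves (10).

**From Cuts to Loss.** Let $y'$ be the first $2\ell$ spins of $y$, or all of them if fewer remain. As in (1), the excess loss on $y'$ is at least $I(x;y'\mid h_t)$. Since $p$ has range $2\ell$, and $w$ and $h_t$ are functions of $x$,

$$I(x;y'\mid h_t)=I(x;y\mid h_t)\ge I(x;y\mid h_t,w)=I_t-I(h_t;y\mid w).$$

Each symbol has nonnegative excess loss and is counted for at most $2\ell$ cuts. Thus

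$$2\ell\,D(p\Vert q)\ge\sum_t\big[I_t-I(h_t;y\mid w)\big].\tag{11}$$

Combining (8), (10) and (11), there is a constant $C_3$ such that every $M$-bit RNN satisfies

$$D(p\Vert q)\ge c\eta^2\rho^2nN/\ell\qquad\text{whenever }\ \eta\rho n\ge C_2R\ \text{ and }\ \eta^2n\ge C_3M.\tag{12}$$

### B.5 Choice of Parameters

Take $a=\beta(2\ell)^{-\alpha}$, so that $\rho\asymp\ell^{2-\alpha}n^{-3/2}$. The bound in (12) becomes $c\eta^2N\ell^{3-2\alpha}/n^2$.

*Proof of Theorem 1(b).* Take $b=1$, $R=0$ and $\eta=1$. Let $n=\ell$ be a power of two in $[C_3M,2C_3M)$. For large $C_0$ we have $\rho\le1/8$ and $N\ge4\ell$. Then (12) gives $cNM^{1-2\alpha}$. ∎

*Proof of Theorem 1(c).* Fix a small $\delta>0$. If $\ell_*\le M^{1+2\delta}$, part (b) already gives $c\Phi M^{-2\delta}$.

Otherwise, let $n$ be a power of two in $[M^{1+\delta},2M^{1+\delta})$ and put $b=\lfloor\ell_*/(4n)\rfloor$. Then $\ell\asymp\ell_*$, $4\ell\le N$ and $M^\delta/16\le b\le M^3$. Lemma 6 applies, with $R$ and $1/\eta$ at most $M^{o(1)}$.

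Since $\ell^{2-\alpha}\le M^{3/2}$, we have $\rho\to0$. Since $n\le\ell$, we have $\rho n\ge c\ell^{3/2-\alpha}$, which is at least a fixed positive power of $M$. Both conditions in (12) therefore hold for large $M$, and the loss is at least $\Phi M^{-3\delta}$. As $\delta$ is arbitrary, the claim follows. ∎

*Proof of Corollary 2.* The threshold follows from Theorem 1 and monotonicity in $M$. It remains to bound the mutual information of the hard chains.

For $\alpha\ge3/2$, (9) gives $I(x;y)\le CM^{2-2\alpha}\to0$. For $\alpha<3/2$, take $M=\lfloor N^{2-\alpha-\tau}\rfloor$ with $\tau>0$ small, and take $\delta$ much smaller than $\tau$ and $\alpha-1$. Then $\ell_*=N>M^{1+2\delta}$, and the loss tends to infinity. Meanwhile (9) gives $I(x;y)\le N^{o(1)}+CN^{2\tau}$. Let $\tau$ tend to zero slowly. ∎

## Appendix C. Finite Windows

**Lemma 7.** *Let $1<\alpha<2$ and $p\in\mathcal P_N$. If $x$ is an interval of at most $m$ spins and $y$ is the rest of the chain, then $I(x;y)\le Cm^{(4-2\alpha)/3}$.*

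*Proof.* For $i$ inside the interval, let $d_i$ be its distance to the complement in $\mathbb Z$. For $j$ outside, let $d_j$ be its distance to the interval. Put $u_i=d_i^{-\alpha/2}$ and $v_j=\min(d_j,m)^{\alpha/2}d_j^{-\alpha}$. Then $|i-j|^{-\alpha}\le u_iv_j$, and both $\sum u_i$ and $\sum v_j$ are at most $Cm^{1-\alpha/2}$.

Reveal spins of the interval one at a time, choosing their positions independently with probabilities proportional to $u_i$. Revealing $s_i$ lowers the expected conditional variance of $s_j$ by at least their expected squared conditional covariance. That variance starts at no more than 1. So for each integer $r\ge1$ there is a set $S$ of fewer than $r$ positions such that the average of $\mathbb E\operatorname{Cov}(s_i,s_j\mid s_S)^2$, with weights $u_iv_j$, is at most $1/r$.

Mutual information is at most the symmetrized relative entropy between the joint law and the product of its marginals. As in [9], this gives

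$$I(x;y\mid s_S)\le\sum_{i,j}J(|i-j|)\,\mathbb E\operatorname{Cov}(s_i,s_j\mid s_S)\le Cm^{2-\alpha}/\sqrt r.$$

Add $I(s_S;y)\le r\ln2$ and take $r=\lceil m^{(4-2\alpha)/3}\rceil$. ∎

*Proof of Theorem 3.* Cut the chain into intervals of length $M$. The product of their marginals is a window-$M$ model. Its loss is the sum of the mutual informations between each interval and its past. By Lemma 7 this is at most $CNM^{-(2\alpha-1)/3}$.

For the lower bound, fix a small $\delta>0$. Use the chain of Appendix B with $\ell\asymp M^{1+\delta}$ and $n\asymp\ell^{(4-2\alpha)/3}$. Choose $a$ as large as the two requirements of B.3 allow, so that $\rho\asymp1$. Then (8) gives $\sum_tI_t\ge Nn^{1-o(1)}$.

The window $h_t$ contains $w$, so Lemma 7 gives $I(h_t;y\mid w)\le CM^{(4-2\alpha)/3}$. This is smaller than $n$ by a power of $M$. By (11), the loss is at least $Nn^{1-o(1)}/\ell=N\ell^{-(2\alpha-1)/3-o(1)}$. As $\delta$ is arbitrary, the theorem follows. ∎

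*Proof of Proposition 4.* Since $\mathcal D_{\rm rec}\le\mathcal D_{\rm win}$, the lower bounds follow from Theorem 1(b).

The coupling matrix has norm at most $2\beta\zeta(\alpha)\le1/4$, so $p$ is 2-stable by Lemma 5(b). Put $m=\lfloor M/2\rfloor$. At any cut, let $w$ be the last $m$ spins of $x$, and let $Gx'$ be the field exerted on $y$ by the older spins $x'$. As in the proof of (9),

$$I(x;y\mid w)\le\mathbb E|Gx'|^2\le2\|G\|_F^2\le2\beta^2\sum_{d>m}d^{1-2\alpha}\le Cm^{2-2\alpha}.$$

Cut the chain into intervals of length $m$, and model each by its true conditional law given the preceding interval. This is a window-$M$ model, and its loss is at most $\lceil N/m\rceil\,Cm^{2-2\alpha}\le CNM^{1-2\alpha}$. ∎
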